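# Vigil: Minimax-Optimal Non-stationary Bandits in Constant Space

Claude

*Autonomous unpublished manuscript*

## Abstract

When the rewards of a multi-armed bandit drift, an arm that was rightly discarded can become the best one without the learner seeing it happen. The known algorithms with near-optimal dynamic regret guard against this by keeping statistics for all $K$ arms. We show that a constant number of machine words is enough. Our algorithm builds on the stable-state/reactive-state process of DriftSurf: it investigates possible drifts aggressively, but keeps what it has learned until a drift is confirmed. It uses $O(\log KT)$ bits over $T$ rounds. Its expected dynamic regret is $O(\min\{\sqrt{KST},\ \sqrt{KT}+(KV)^{1/3}T^{2/3}\})$, where $S$ is the number of stationary segments and $V$ is the total variation of the means. It is not told $S$, $V$ or $T$, and the bound hides no logarithmic factor. Both the regret and the space are optimal up to constant factors.

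## 1 Introduction

In a non-stationary bandit, a learner repeatedly plays one of $K$ arms whose mean rewards change over time. It is judged by its *dynamic regret*, the reward lost relative to playing the best arm of every round. Abrupt drift is measured by the number $S$ of stationary segments, and gradual drift by the total variation $V$ of the means. In the nontrivial parameter ranges, regret of order $\sqrt{KST}$ and $(KV)^{1/3}T^{2/3}$, respectively, is unavoidable [3, 5]. These rates can be reached up to logarithmic factors without knowing $S$ or $V$ [4, 8, 18].

Those algorithms store at least one number per arm. Stationary bandits, in contrast, can be learned in *constant space*, meaning $O(1)$ words of $O(\log KT)$ bits [10]. We ask whether tracking a drifting bandit requires more memory than learning a stationary one. To our knowledge, no algorithm with $o(K)$ words was known to reach the rates above, even up to logarithmic factors.

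There are three obstacles. First, a constant-space learner forgets which arms were bad, so it pays to rediscover this whenever it looks for a drift. Second, it must look for drifts of all sizes at once. A test for a small drift is slow, and a large drift cannot wait for it to finish, so several tests must be in progress together. Third, frequent small drifts can be harmful in total although none is statistically significant alone. Evidence about them has to be accumulated somewhere.

Our starting point is DriftSurf, an algorithm of Tahmasbi, Jothimurugesan, Tirthapura and Gibbons [16] for supervised learning under concept drift. There, a sign of drift only opens a *reactive state*, in which a challenger is evaluated while the old model is retained. False positives become cheap, so detection can be aggressive and no large ensemble is needed.

Our contribution is Vigil, which applies this idea recursively. Under bandit feedback a drift may give no sign, so reactive states are opened at random. Then:

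1. Each challenger faces increasingly expensive tests, and a bad arm leaves at a cheap one. The total cost of false positives is summable over all drift sizes.
2. A reactive state can itself be suspended by a much shorter one. The suspended state is rounded to a precision that depends on how often such interruptions can occur. The whole nest then fits in $O(\log KT)$ bits.
3. Weak confirmations are accumulated in leaky counters whose total is logarithmic.

We prove that Vigil attains both minimax rates simultaneously in constant space, with no knowledge of the drifts or the horizon (Theorem 1). Its regret also improves, by logarithmic factors, on the published parameter-free bounds for learners with unlimited memory. A matching space lower bound holds even for stationary instances (Theorem 2). Adapting to drift therefore costs only a constant factor in memory.

## 2 Related Work

Algorithms for non-stationary bandits either forget at a tuned rate or test for drift. In the first group, EXP3.S has regret $O(\sqrt{KST\log KT})$ given $S$ [3]. Discounted and sliding-window UCB also use $S$ [9]. Given $V$, restarts attain the variation rate up to a logarithmic factor [5], which variants of MOSS remove [19].

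In the second group, AdSwitch has regret $O(\sqrt{KST\log T})$ without knowing $S$ [4]. Later algorithms adapt to both $S$ and $V$ [8, 18], or count only changes of the best arm [1, 15]. Zhang [21] recently obtained $O(\sqrt{KST}\log^4T)$ switching regret for unknown $S$ against an oblivious adversary. The guarantees of [1, 15, 21] cover situations that ours does not. All of these methods use $\Omega(K)$ words. We borrow two devices from them: random re-exploration at geometrically spaced scales [4], and a restart when the reward falls short of an optimistic benchmark [18].

For stationary bandits, Liau, Price, Song and Yang [10] achieve constant space by repeatedly narrowing an interval around the best mean. Our benchmark is refined in the same spirit. Chaudhuri and Kalyanakrishnan [7] study bounded arm memory, and Assadi and Wang [2] let a stored arm defend its place with a budget. For adversarial bandits, Xu and Zhao [20] obtain sublinear shifting regret with sublinear memory, at polynomially worse rates such as $T^{3/4}$ with about $\sqrt K$ words. Peng and Rubinstein [13] learn from experts in polylogarithmic space, but with full information.

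Our elementary tests are the random-walk tests of Wald [17] and Page [12]. Doubly exponential spacing of lifetimes was used by Lu and Hazan [11] to shrink ensembles in online convex optimization. Counting exceedances at several thresholds goes back at least to Simes [14].

## 3 Model and Preliminaries

There are $K\ge2$ arms with means $\mu_t(a)\in[0,1]$, fixed in advance. In round $t$ the learner plays $a_t$ and receives $X_t\in[0,1]$, whose conditional mean given the past and $a_t$ is $\mu_t(a_t)$. With $\mu_t^*=\max_a\mu_t(a)$, the dynamic regret is
$$R_T=\mathbb E\sum_{t=1}^T\big(\mu_t^*-\mu_t(a_t)\big).$$
Let $S=1+|\{t<T:\mu_{t+1}\ne\mu_t\}|$ and $V=\sum_{t<T}\|\mu_{t+1}-\mu_t\|_\infty$.

One quantity covers both kinds of drift. For an interval $I$, let $\omega(I)=\max_{s,t\in I}\|\mu_s-\mu_t\|_\infty$. We call $I$ **calm** if $\omega(I)\le\sqrt{K/|I|}$. Subintervals of calm intervals are calm. Let $N$ be the least number of calm intervals that partition $[1,T]$. Then (Appendix A.2)
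$$N\le\min\{S,\ 1+(2V^2T/K)^{1/3}\}.\tag{1}$$

The **space** of an algorithm is the number of bits it stores, including its clock. Fresh randomness is free, but must be stored if it is to be used again. Our goals are **(G1)** regret $O(\sqrt{KNT})$ and **(G2)** space $O(\log KT)$, for all $T$ at once. Logarithms are to base 2.

Vigil reduces each reward to one bit. A **pull at level** $\theta\in[-3,3]$ plays an arm and returns a sign $Z\in\{-1,+1\}$, equal to $+1$ with probability $\frac12+\frac{X_t-\theta}{8}$. The conditional mean of $Z$ is $(\mu_t(a_t)-\theta)/4$. We use the following standard facts.

**Lemma 1.** *Suppose that in a sequence of pulls the mean always exceeds the level by at least $\Delta>0$. The running sum of the signs ever falls to $-b$ or below with probability at most $e^{-\Delta b/2}$. For a positive integer $b$, the expected number of pulls made until the sum first reaches $b$ is at most $4b/\Delta$. The mirrored statements hold when the mean is at least $\Delta$ below the level.*

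## 4 Vigil: Tracking a Drifting Bandit in Constant Space

Vigil runs in **episodes**. An *alarm* ends the episode at the end of the current round, and everything is then forgotten. After $K$ idle rounds, an episode consists of **blocks** whose lengths grow by a factor of four. Each block has a **benchmark** $m$, intended to lie slightly above the best mean. The block with index $n$ uses
$$\varepsilon=2^{-n},\qquad \delta=A\varepsilon,\qquad L=K4^n,\qquad G=K2^n=\sqrt{KL}.$$
Here $L$ is its length and $G$ is the order of regret it can afford.

We fix $B=2^{10}$ and an absolute constant $A\ge2^{20}$, a power of two large enough that
$$\zeta:=B^2\sum_{j\ge\log A}j\,2^{-j/2}\le2^{-10}.$$
A further absolute constant $C_0$ is chosen in the proof of Lemma 3. We write $\kappa=\lceil\log K\rceil$ and $j_0=\lceil\kappa/4\rceil+\log A$.

**Algorithm 1: one episode of Vigil**

1. Play arm 1 for $K$ rounds. Set $n=n_0:=\log(8A)$ and $m=9/8$.
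2. Start a block: reset the incumbent, empty the queue and the stack, and set $W=Q_1=\dots=Q_n=0$.
3. For $t=1,\dots,L$:
   - Launch the trials due in round $t$.
   - If $t$ is odd and the stack is nonempty, pull for the top trial. If $t$ is even and the queue is nonempty, pull for the first ticket. Otherwise pull for the incumbent.
   - With $\theta$ and $Z$ the level and sign of this pull, add $m-\theta-4Z$ to $W$.
   - If $t$ is even, append a ticket with probability $\varepsilon$.
   - For each label $k$ whose period ends now, set $Q_k=\max\{Q_k-1,0\}$ and delete all trials with label $k$.
4. Set $m$ to the incumbent's current level plus $4\delta$. Increase $n$ by one and go to step 2.

**The stable state.** The *incumbent* makes passes $i=0,1,\dots,12$ through the arms, at level $m-i\delta$ in pass $i$. It stays with an arm until the sum of that arm's signs in the pass reaches $-2^n$, and then moves to the next arm. Reactive states pause it but do not alter it.

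**Long reactive states.** Long-lasting drifts are found by a first-in-first-out queue of *tickets*. Each ticket starts with counter 1. On reaching the front it draws a uniformly random arm, pulls it at level $m$, and adds the signs to its counter. It leaves when the counter reaches 0. An arm that beats the benchmark may therefore block the queue. Only the queue length and the first ticket need to be stored.

**Short reactive states.** All other drifts are found by *trials*, which are kept on a stack. A trial has a *scale* $j\in\{j_0,\dots,n\}$ and a *label* $k\in\{1,\dots,j\}$. Put
$$u=2^{n-j},\qquad H=\kappa+j-k.$$
The trial tests whether an arm beats $m$ by $2/u$, and $H$ is the amount of evidence it requires. The *slots* of scale $j$ are the $K4^j$ rounds of the block that are divisible by $u^2$. At each slot and for each label $k$, independently, a trial is launched on a uniformly random arm with probability $k2^{-j-k}$. Simultaneous launches are processed in a fixed order.

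A trial goes through stages $i=\lfloor\log_8u\rfloor,\dots,1,0$:

| Stage | Level | Stake $b$ | Target |
|---|---|---|---|
| $i\ge1$ | $m-8^i/u$ | $Bu/4^i$ | $b$ |
| $i=0$ | $m+1/u$ | $Bu$ | $Hb$ |

In each stage its counter starts at 0 and accumulates the signs. At $-b$ the trial is deleted. At the target it moves to the next stage. After a pull that leaves the stage undecided, the trial is deleted with probability $1/(b\cdot\text{target})$.

A trial that reaches the target of stage 0 is **confirmed**: it leaves the stack and increments $Q_k$. Label $k$ has $k$ *periods*, ending in rounds $\lceil rL/k\rceil$ for $r=1,\dots,k$. Larger labels accept weaker evidence, but need more confirmations to raise an alarm.

**Nesting reactive states.** A launch at scale $j$ does three things.

1. It deletes every trial of scale greater than $2j/3$.
2. It rounds the counter of every remaining trial up to a multiple of $\max\{1,b2^{-8j}\}$, where $b$ is that trial's current stake. Reaching a target by rounding counts as reaching it.
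3. It places the new trial on top of the stack.

**Alarms.** An alarm is raised as soon as one of the following holds.

- **(A1)** $W\ge C_0G$.
- **(A2)** Pass 12 ends, or round $L$ ends with pass 0 unfinished.
- **(A3)** The queue holds $\kappa2^n$ tickets.
- **(A4)** $Q_k\ge k$ for some $k$, or $\sum_kQ_k\ge2\log L$.

In the first block $\delta=1/8$, and step 4 changes $m$ by an amount in $[-8\delta,3\delta]$. Hence $-7/8\le m\le15/8$ always, and every level lies in $[-3,3]$.

## 5 Analysis of Vigil

Sections 5.1 and 5.2 establish goal **G1**, and Section 5.3 establishes goal **G2**. Complete proofs are in Appendix A. Throughout, $C$ denotes an absolute constant whose value may change.

### 5.1 Stationary Environment

We allow slight variation, so that the results apply to calm intervals. Fix an interval $I$ and let $\bar\mu=\max_{a,\,t\in I}\mu_t(a)$. A block is **steady** if its $L$ rounds lie in $I$ and $\omega(I)\le\varepsilon$. It is **accurate** if $\delta\le m-\bar\mu\le10\delta$. The first block of an episode is always accurate. In the next two lemmas, probabilities are conditional on the history before the block.

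**Lemma 2.** *In a steady block, both of the following hold with probability at least $15/16$. If no alarm is raised, the next block is accurate. If the block is accurate, (A2) is not raised.*

The incumbent's level falls quickly while it exceeds every mean, and stops falling once it is below the best one. Next we bound all false alarms.

**Lemma 3.** *A steady, accurate block raises an alarm with probability at most $1/8$.*

The main step is to show that all trials together cost $O(G)$. An arm at distance $d$ below the benchmark contributes mainly at the scale with $u\approx1/d$. Its contributions decay geometrically on both sides of that scale.

A constant false-alarm probability per block is enough for episodes to be long.

**Lemma 4.** *For every calm interval $I$, we have $\mathbb E\sum_e\sqrt{|e\cap I|}\le C\sqrt{|I|}$, where the sum is over episodes.*

This plays the role of the bound on the age of the predictive model in [16, Corollary 1].

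### 5.2 In Presence of Drifts

We now make no assumption on the means. First, nesting is unlikely to stop a trial on a good arm.

**Lemma 5.** *Suppose a trial with scale $j$ and label $k$ is launched on arm $a$. Suppose that the $w=B^2Hu^2$ rounds starting with its launch lie in the block, contain no end of a period of label $k$, and satisfy $\mu_t(a)\ge m+2/u$. Then, with conditional probability at least $1/2$, the trial is confirmed or an alarm is raised within these rounds.*

Fix a partition of $[1,T]$ into $N$ calm intervals. It cuts any interval $U\subseteq[1,T]$ inside a block into *pieces*. For a piece $J$, define
$$g_J=\max_a\min_{t\in J}\mu_t(a)-m,\qquad x_J=|J|\,g_J/G.$$

**Definition 1.** Let $D=2^{11}A^2$. The interval $U$ is **heavy** if, for some integer $k\ge1$, at least $4^{k-1}$ of its pieces have $x_J\ge D2^{-k}$.

This covers a single large missed opportunity as well as many small ones.

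**Lemma 6.** *Let $U$ be a heavy interval among the $L$ rounds of a block. Given any history in which the block is still running when $U$ starts, an alarm is raised by the end of $U$ with probability at least $1/40$.*

Long pieces block the queue, and short pieces produce confirmations with label $k$. On an interval with $s$ pieces that is not heavy, the best arms beat the benchmark by only $O(G\sqrt s)$ in total. Together with Lemma 4, this gives goal **G1**.

**Lemma 7.** *For every $T$, we have $R_T\le C\sqrt{KNT}$.*

### 5.3 Space

**Lemma 8.** *During its first $T$ rounds, Vigil uses $O(\log KT)$ bits.*

A suspended trial takes $O(j)$ bits, where $j$ is the scale of the trial directly above it. The scales on the stack grow geometrically, so they sum to $O(n)$. Lemmas 7 and 8 and inequality (1) give our main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $K\ge2$, every sequence of means and every $T$, Vigil uses at most $C\log(KT)$ bits during its first $T$ rounds and satisfies*
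$$R_T\le C\min\Big\{\sqrt{KST},\ \sqrt{KT}+(KV)^{1/3}T^{2/3}\Big\}.$$
*Its only input is $K$.*

The space cannot be reduced by more than a constant factor. This follows by a short reduction from the coin problem [6].

**Theorem 2.** *Fix $c>0$, and let $T\ge4c^2K$ be sufficiently large in terms of $c$. An algorithm with $R_T\le c\sqrt{KT}$ on every stationary instance uses $\Omega(\log KT)$ bits, even if it is given the round number for free.*

## 6 Conclusion

Minimax dynamic regret in non-stationary bandits takes $\Theta(\log KT)$ bits, the same order as minimax regret in stationary bandits. The result is theoretical: our constants are very large, and we report no experiments.

Vigil's words hold rounded statistics for $O(1+\log(\log T/\log K))$ arms when $T\ge K$. This is a constant number when $T$ is polynomial in $K$. We do not know whether statistics for two arms, the exact analogue of DriftSurf's two models, suffice at every horizon. We also leave open whether constant space allows $S$ to be replaced by the number of changes of the best arm.

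## A Proofs from the Analysis of Vigil

| Symbol | Meaning |
|---|---|
| $L=K4^n$, $G=K2^n$ | length and regret scale of a block |
| $\varepsilon=G/L$, $\delta=A\varepsilon$ | ticket probability and spacing of the incumbent's levels |
| $m$, $W$ | benchmark and estimated shortfall from it |
| $j$, $u=2^{n-j}$ | scale of a trial and inverse size of the drift it tests |
| $k$, $H=\kappa+j-k$ | label of a trial and evidence it requires |
| $Q_k$ | leaky count of confirmations with label $k$ |

**Proof of Lemma 1.** Let $Y_r$ be the sum of the first $r$ signs. Hoeffding's lemma gives $\mathbb E[e^{-\lambda Z}\mid\text{past}]\le e^{-\lambda\Delta/4+\lambda^2/2}$ for $\lambda\ge0$. So $e^{-\Delta Y_r/2}$ is a supermartingale, and the maximal inequality gives the first claim. The second follows by optional stopping for the submartingale $Y_r-r\Delta/4$. ∎

**Private tapes.** The algorithm sees rewards only through signs. Its law is therefore unchanged if each sign is generated from a fresh uniform variable $\xi\in[0,1]$, with $Z=+1$ exactly when $\xi\le\frac12+\frac{\mu_t(a_t)-\theta}8$.

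For the analysis, each potential ticket and each stage of each potential trial has its own independent *tape* of such variables. Arms, launch coins and deletion coins are also drawn in advance. Replacing the mean by a constant lower bound turns a tape into an i.i.d. *comparison walk*. This walk lies below the true sum of signs for as long as the bound is valid. An upper bound on the mean gives a walk that lies above it.

**Two facts about trials.** Since $j\ge j_0$, we have $K\le2^{4j}$ and $1\le H\le5j$. The launch probabilities at a slot of scale $j$ sum to at most $2^{1-j}$. The following hold for arbitrary means.

**(F1)** *Rounding adds at most $b/2$ to a counter during a stage with stake $b$.* A block has at most $jK4^j\le j2^{6j}$ launches at scale $j$. Each adds at most $b2^{-8j}$, and $\sum_{j\ge1}j4^{-j}<1/2$.

**(F2)** *If $u^2$ divides $y$, the scale-$j$ trials launched in $y$ consecutive rounds make at most $12B^2j2^{-j}y$ pulls in expectation.* By the deletion coins, a stage takes at most $b\cdot\text{target}$ pulls in expectation. A trial thus takes at most $B^2u^2(H+1)\le6B^2ju^2$. The expected number of launches is at most $2^{1-j}y/u^2$.

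### A.1 In a Stationary Environment

**Proof of Lemma 2.** Let $i^*$ be the least integer $i\ge0$ with $m-i\delta\le\bar\mu-2\delta$. An arm attaining $\bar\mu$ has mean at least $\bar\mu-\varepsilon$ throughout the block. This exceeds the level of pass $i^*$ by at least $\delta$. By Lemma 1, that pass is run and ends with probability at most $e^{-\delta2^n/2}=e^{-A/2}$.

Call a pass *high* if its level is at least $\bar\mu+\delta$. By Lemma 1, high passes take at most $13K\cdot4\cdot2^n/\delta=52L/A$ pulls in expectation. By (F2), trials take at most $12\zeta L$. Together they take $L/2$ or more pulls with probability at most $104/A+24\zeta$.

These two failure probabilities sum to less than $1/16$. Suppose neither failure occurs. Every odd round goes to a trial or to the incumbent, so the incumbent cannot still be in a high pass after round $L$.

If there is no alarm, the final pass $i$ satisfies $1\le i\le i^*$. Its level therefore lies in $(\bar\mu-3\delta,\bar\mu+\delta)$. The next benchmark exceeds $\bar\mu$ by an amount in $(\delta,5\delta)$. Since $\delta$ halves, the next block is accurate.

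If the current block is accurate, pass 0 is high and $i^*\le12$. So (A2) is not raised. ∎

**Proof of Lemma 3.** Lemma 2 bounds the probability of (A2) by $1/16$. We show that each other alarm has probability at most $1/48$. All means in the block are at most $m-\delta$.

*Alarm (A3).* Let $Y$ be the sum of the ticket counters, which is at least the queue length, and put $\lambda=\delta/4$. A pull for a ticket multiplies $e^{\lambda Y}$ by at most $e^{-\delta^2/32}$ in conditional expectation. The possible arrival multiplies it by $1+\varepsilon(e^\lambda-1)\le1+\varepsilon\delta/2$ in expectation. Since $A\ge16$, the product of these factors is at most 1.

So in an even round, $e^{\lambda Y}$ does not increase in expectation if $Y>0$, and increases by at most $\varepsilon\delta/2$ in expectation if $Y=0$. By optional stopping, (A3) has probability at most
$$(1+L\varepsilon\delta/4)\,e^{-\lambda\kappa2^n}=(1+AK/4)\,e^{-A\kappa/4}\le1/48.$$

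*Alarm (A4).* Call a potential trial *lucky* if its launch coin succeeds and its stage-0 comparison walk, for mean $m$, ever reaches $HBu/2$. By (F1), every confirmed trial is lucky. These events are independent, and by Lemma 1 each has probability at most $k2^{-j-k}e^{-BH/4}$.

A period of label $k$ has at most $3K4^j/k$ slots of scale $j\ge k$. Since $K2^{j-k}\le2^H$, the expected number of lucky label-$k$ trials in the period is at most
$$3\sum_{j\ge k}K2^{j-k}e^{-BH/4}\le3\sum_{H\ge1}(2e^{-B/4})^H\le\beta:=2^{-10}.$$
The block therefore has $k$ or more of them with probability at most $(\beta k)^k/k!\le(e\beta)^k$. This bounds the probability that $Q_k$ reaches $k$.

For the second condition, fix a round. Let $F_{k,r}$ count the lucky label-$k$ trials whose slots lie in the current period or the $r$ periods before it. A trial can be confirmed only in the period of its launch. Looking back to the last period that began with $Q_k=0$ gives
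$$Q_k\le\bar Q_k:=\max_{r\ge0}(F_{k,r}-r).$$
The variables $\bar Q_k$ are independent, and
$$\mathbb E\,4^{\bar Q_k}\le\sum_{r\ge0}4^{-r}e^{3\beta(r+1)}\le2.$$
Hence $\sum_kQ_k\ge2\log L$ in this round with probability at most $2^nL^{-4}$. A union bound over rounds shows that (A4) has probability at most $\sum_{k\ge1}(e\beta)^k+L^{-2}\le1/48$.

*Alarm (A1).* Define the *cost* of a round as $m-\mu_t(a_t)\ge0$. It is the conditional mean of the increment of $W$. We first bound the expected total cost.

The incumbent runs at most $13K$ walks, each with sum at least $-2^n$. It thus adds at most $12\delta L+52K2^n=(12A+52)G$ to $W$. Each ticket adds at most 4, so tickets add at most $2\varepsilon L=2G$ in expectation.

Now consider a trial of scale $j$ on arm $a$. Put $d=m-\max_{t\in I}\mu_t(a)\in[\delta,2)$. Each pull costs at most $d+\varepsilon\le2d$. Write $v_i=u/8^i$ and $b_i=Bu/4^i$. Once entered, stage $i$ takes at most
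$$b_i^2=B^2u\,v_i\,2^{-i}$$
pulls in expectation. For $i\ge1$ this follows from the deletion coins. For $i=0$, (F1) shows that the stage has ended by the time the sum of signs reaches $-2b_0$, and Lemma 1 gives the bound $8b_0u\le b_0^2$.

We claim that stage $i$ is entered with probability at most $e^{16-dv_i}$. This is trivial if $dv_i<16$, which includes the first stage, where $v_i<8$. Otherwise the trial must have passed stage $i+1$. The level $m-8/v_i$ of that stage exceeds the arm's mean by at least $d/2$. By (F1), passing requires the sum of signs to reach $b_{i+1}/2$. This has probability at most $e^{-db_{i+1}/8}\le e^{-dv_i}$, which proves the claim.

Let $\psi(z)=ze^{-z}$. Since $\psi(z)\le\min\{z,1/z\}$, its sum over any geometric sequence of ratio 2 is at most 4. Arm $a$ receives at most $2^{j+1}$ trials of scale $j$ in expectation, and $2^ju=2^n$. The expected cost of all trials on $a$ is therefore at most
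$$4e^{16}B^2\,2^n\sum_{i\ge0}2^{-i}\sum_j\psi\big(d\,2^{n-j}/8^i\big)\le32e^{16}B^2\,2^n.$$

Summing over arms, the expected cost of the block is at most $C'G$, where $C'=12A+54+32e^{16}B^2$. Now $W$ is the accumulated cost, which is nondecreasing, plus a martingale whose increments have variance at most 16. By the inequalities of Markov and Kolmogorov, (A1) has probability at most $2C'/C_0+64/C_0^2$. Taking $C_0=200C'$ makes this at most $1/48$. ∎

**Proof of Lemma 4.** Let $\nu=|I|$ and $L_n=K4^n$. An episode that starts before $I$ contributes at most $\sqrt\nu$.

If $\nu<L_{n_0}=64A^2K$, then at most $64A^2+1$ episodes start in $I$, because each lasts at least $K$ rounds. This proves the lemma in that case.

Otherwise let $n^*$ be the least index with $L_{n^*}>\nu$, so that $L_{n^*}\le4\nu$. Freeze the means after the last round of $I$. This changes nothing inside $I$. In an episode that starts in $I$, every block of index less than $n^*$ is then steady with respect to $I$ extended to the right.

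Condition on the start of such an episode. Let $\alpha_n$ be the probability that it reaches block $n$ and that this block is accurate. Let $\alpha'_n$ be the probability that it reaches block $n$ and that this block is inaccurate. Then $\alpha_{n_0}=1$ and $\alpha'_{n_0}=0$. For $n<n^*$, Lemmas 2 and 3 give
$$\alpha_{n+1}\ge\tfrac34\alpha_n,\qquad\alpha'_{n+1}\le\tfrac1{16}(\alpha_n+\alpha'_n).$$
By induction $\alpha'_n\le\alpha_n$. So block $n\le n^*$ is reached with probability at most $2(4/3)^{n^*-n}\alpha_{n^*}$.

An episode that ends in block $n$ has length at most $2L_n$, and $|e\cap I|\le L_{n^*}$ always. Hence
$$\mathbb E\sqrt{|e\cap I|}\le\sum_{n=n_0}^{n^*}2(4/3)^{n^*-n}\alpha_{n^*}\sqrt{2L_n}\le17\sqrt\nu\,\alpha_{n^*}.$$
An episode that reaches block $n^*$ is longer than $\nu/4$, so at most four such episodes start in $I$. The sum of $\alpha_{n^*}$ over the episodes starting in $I$ therefore has expectation at most 4. These episodes contribute at most $68\sqrt\nu$ in total. ∎

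### A.2 In Presence of Drifts

**Proof of Lemma 5.** During the $w$ rounds, the mean exceeds the level of stage $i$ by at least $8^i/u$. Use the comparison walk with this gap, and let $\tau_i$ be the time it takes to reach the target. Rounding only raises the counter, so the counter stays at or above this walk. We exclude five events.

1. Some comparison walk reaches minus its stake. By Lemma 1, this has probability at most $\sum_{i\ge0}e^{-B2^{i-1}}\le1/B$.
2. For some $i$, one of the first $\tau_i$ deletion coins of stage $i$ succeeds. Since $\mathbb E\tau_i\le4u\cdot\text{target}/8^i$, this has probability at most $\sum_i4/(B2^i)\le8/B$.
3. $\sum_i\tau_i>w/8$. The sum has expectation at most $5BHu^2$, so this has probability at most $40/B$.
4. A later launch in these rounds has scale $j'<3j/2$. Scale $j'$ has at most $B^2H4^{j'-j}+1$ slots in these rounds. So this has probability at most
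$$\sum_{j_0\le j'<3j/2}\big(B^2H4^{j'-j}+1\big)2^{1-j'}\le4B^2H2^{-j/2}+2\zeta\le22\zeta.$$
5. Trials of scale at least $3j/2$ launched later in these rounds make more than $w/8$ pulls. By (F2) and Markov's inequality, this has probability at most $96\zeta$.

The total is at most $49/B+118\zeta<1/2$. Outside these events the trial is not deleted. While it is on the stack, each of the $w/2$ odd rounds goes to it or to a later trial. It needs at most $w/8$ pulls, and later trials take at most $w/8$. So it is confirmed unless an alarm ends the block first. ∎

**Proof of Lemma 6.** Take $k$ and $4^{k-1}$ pieces as in Definition 1. Their lengths sum to at most $L$, so at least $4^k/8$ of them have $|J|\le8L/4^k$. For such a piece,
$$D2^k\varepsilon/8\le g_J\le15/8.$$
Let $u=2^{n-j}$ be the power of two with $2/u\le g_J<4/u$. Then $k<j<n$, and
$$|J|=\frac{x_JG}{g_J}\ge\frac D4\,K2^{j-k}u^2.\tag{2}$$
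Call the piece *long* if $j<j_0$, and *short* otherwise. At least $4^k/16$ pieces are of the same kind. In each piece, let $a$ be an arm attaining $g_J$.

*Long pieces.* We have $4^{j_0}\le6A^2\sqrt K$ and $\kappa\le2\sqrt K$. So (2) gives $|J|\ge32\kappa4^n$. In particular, each half of $J$ has at least $|J|/5$ even rounds.

Consider an even round in the first half. A ticket arrives, has arm $a$, and has a comparison walk with gap $g_J$ that never reaches $-1$ with probability at least
$$\frac\varepsilon K\big(1-e^{-g_J/2}\big)\ge\frac{g_J}{4G}.$$
So the first half contains such a ticket with probability at least $1-e^{-x_J/20}\ge2^{-k-1}$. Neither this ticket nor any ticket behind it leaves during $J$.

The number of arrivals in the second half is an independent binomial variable with mean at least $6\kappa2^n$. By Chebyshev's inequality, it is at least $\kappa2^n$ with probability at least $1/2$.

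Thus, given the history before it, each long piece produces an alarm with probability at least $2^{-k-2}$. The probability that $4^k/16$ or more of them produce none is at most $e^{-1/32}<39/40$.

*Short pieces.* Since $K2^{j-k}\ge H$ and $D\ge8B^2$, (2) gives $|J|\ge2w$, where $w=B^2Hu^2$. Cut from $J$ at least $|J|/(4w)$ disjoint *cells* of $2w$ consecutive rounds. A cell *succeeds* if a label-$k$ trial is confirmed in it, or if an alarm has been raised by its end.

The first half of a cell has $B^2H$ slots of scale $j$. Each launches a label-$k$ trial on $a$ with probability $p=k2^{-j-k}/K$, and $B^2Hp\le5\zeta\le1$. So some such launch coin succeeds with probability at least $B^2Hp/2$. Apply Lemma 5 to the first of these launches. If no period of label $k$ ends in the cell, then, given the history before it, the cell succeeds with probability at least $B^2Hp/4\le1$.

Over the cells of $J$, these lower bounds sum to at least
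$$\frac{|J|\,p}{16u^2}=\frac{k2^{-k}|J|}{16Gu}\ge\frac{k2^{-k}x_J}{64}\ge\frac{Dk4^{-k}}{64}.$$
Sum over the short pieces, and discard the at most $k$ cells in which a period of label $k$ ends. The remaining total is at least $(D/1024-1)k\ge7k$.

If $F$ is the number of successes, successive conditioning gives $\mathbb Ee^{-F}\le e^{-7k(1-1/e)}$. Hence $\Pr[F<2k]\le e^{-2}$. The counter $Q_k$ is decremented at most $k$ times in the block, so $2k$ successes imply an alarm. ∎

**Proof of Lemma 7.** Let $\ell_e$ be the length of episode $e$ inside $[1,T]$. By subadditivity of the square root, Lemma 4 and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_e\sqrt{\ell_e}\le C\sqrt{NT}.$$
The idle rounds of $e$ cause regret at most $\min\{K,\ell_e\}\le\sqrt{K\ell_e}$, which is within the claimed bound in total.

Index the blocks that start by round $T$ by $h$. Write $L_h$ and $G_h$ for their parameters, whether or not they run to completion. Within episode $e$ the lengths grow geometrically and are at most $64A^2\ell_e$. Therefore
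$$\sum_hL_h\le CT,\qquad\mathbb E\sum_hG_h\le C\sqrt{KNT}.\tag{3}$$

In a block, split the regret of a round as $(\mu_t^*-m)+(m-\mu_t(a_t))$. The second terms have the same expected sum as the increments of $W$. By (A1), block $h$ has $W\le C_0G_h+6$ at all times. So by (3), the second terms contribute at most $C\sqrt{KNT}$.

For the first terms, consider an interval in the block that has $s$ pieces and is not heavy. For $4^{k-1}\le r<4^k$, its $r$-th largest $x_J$ is less than $D2^{-k}\le D/\sqrt r$. So $\sum_Jx_J\le2D\sqrt s$. Each piece is calm, so $\mu_t^*-m\le g_J+\sqrt{K/|J|}$ on $J$. Summing over the interval gives
$$\sum_t(\mu_t^*-m)\le2DG\sqrt s+\sum_J\sqrt{K|J|}\le(2D+1)G\sqrt s.\tag{4}$$

When block $h$ starts, cut those of its $L_h$ rounds that lie in $[1,T]$ into consecutive *chunks*. Each chunk ends in the first round that makes it heavy, and the last chunk may never become heavy. Any prefix of a chunk, with its last round removed, is not heavy. A single round contributes at most 2. So (4) holds for every prefix of a chunk, with $2D+3$ in place of $2D+1$.

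Let $M_h$ be the number of chunks that the block actually enters. By Lemma 6, its conditional expectation at the start of the block is at most 40. Let $\sigma_h$ be the number of boundaries of the calm partition that the block actually crosses, so that $\sum_h\sigma_h\le N$. The played parts of its chunks have at most $M_h+\sigma_h$ pieces in total. Its first terms therefore sum to at most
$$CG_h\sqrt{M_h(M_h+\sigma_h)}\le CG_h\big(M_h+\sqrt{M_h\sigma_h}\big).$$
By the Cauchy–Schwarz inequality and (3), the expected sum over blocks is at most
$$C\,\mathbb E\sum_hG_hM_h+C\Big(N\,\mathbb E\sum_hKL_hM_h\Big)^{1/2}\le C\sqrt{KNT}.\qquad∎$$

**Proof of (1).** Stationary segments are calm, so $N\le S$. For the other bound, partition $[1,T]$ greedily into maximal calm intervals $I_1,\dots,I_{N'}$. For $r<N'$, put $V_r=\sum_{t\in I_r}\|\mu_{t+1}-\mu_t\|_\infty$. Maximality gives $V_r>\sqrt{K/(2|I_r|)}$. By Hölder's inequality,
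$$N-1\le N'-1\le\sum_{r<N'}\big(2V_r^2|I_r|/K\big)^{1/3}\le(2V^2T/K)^{1/3}.\qquad∎$$

### A.3 Space

**Proof of Lemma 8.** Every block that starts by round $T$ has $L\le64A^2T$. The numbers $m$ and $W$ are multiples of $\varepsilon$ of magnitude $O(L)$. Together with $n$, the clock, the incumbent and the queue, they take $O(\log L)$ bits.

By (A4), and since at most $n+1$ trials are confirmed in a round, $\sum_kQ_k=O(\log L)$. Written in unary with separators, these counters take $O(\log L)$ bits.

Let $j_1<\dots<j_s$ be the scales on the stack, from bottom to top. The nesting rule gives $j_r\le\frac23j_{r+1}$. So $\sum_rj_r\le3n$ and $s\le1+\log_{3/2}(n/j_0)$. The scale, label and arm of trial $r$ take $O(j_r)$ bits, because $\kappa\le4j_r$. The stage indices take $O(s\log n)=O(n)$ bits in total. The top counter takes $O(\log L)$ bits.

For $r<s$, the counter of trial $r$ was rounded when trial $r+1$ was launched, and trial $r$ has not pulled since. All rounding grids are powers of two, and a new stage starts at zero. So the counter is still a multiple of $\max\{1,b2^{-8j_{r+1}}\}$. It lies in $(-b,Hb)$, so it has at most $(H+1)2^{8j_{r+1}}$ possible values and takes $O(j_{r+1})$ bits.

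The stack therefore takes $O(\log L)$ bits. Every update is elementary arithmetic on these fields, and needs only $O(\log L)$ bits of working space. ∎

**Proof of Theorem 2.** We use the following case of the lower bound of Braverman, Garg and Zamir [6]. There is a constant $\gamma>0$ such that, for large $T$, the following task requires width at least $T^\gamma$: a read-once branching program reads $T$ independent tosses of a coin, and must decide with probability at least $2/3$ whether their mean is $\frac12+T^{-2/5}$ or $\frac12-T^{-2/5}$.

Let the algorithm have $M$ memory states. Since $\log K=O(\log T)$, it suffices to show $M\ge T^{\Omega(1)}$.

Suppose first that $K\ge T^{1/10}$. Let a uniformly random arm always pay 1, and let the others pay 0. Write $\pi_t(a\mid z)$ for the probability of playing $a$ from state $z$ in round $t$. The best arm is played in round $t$ with probability at most
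$$\frac1K\sum_a\sum_z\pi_t(a\mid z)=\frac MK.$$
Since $R_T\le c\sqrt{KT}\le T/2$, we get $M\ge K/2$.

Suppose now that $K<T^{1/10}$. Use the $t$-th toss as the reward of arm 1 in round $t$, and let the other arms be fair coins. Choose a round uniformly at random, and answer that the mean exceeds $\frac12$ exactly when arm 1 is played in that round. Under either hypothesis, the error probability is at most $R_T/T^{3/5}\le cT^{-1/20}\le1/6$.

By averaging, all randomness other than the tosses can be fixed so that the two error probabilities sum to at most $1/3$. This gives a read-once branching program of width at most $M+2$. Hence $M+2\ge T^\gamma$. ∎
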